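\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\tv}{\mathbf{t}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Controllability of Positive Wall Shear Stress Profiles for Stokes Flow in Axisymmetric Pipes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nonlinear operator which sends the radius of a three-dimensional axisymmetric pipe to the wall shear stress of the Stokes flow with a given flux, both regarded as functions of the axial coordinate. We show that its image contains every bounded Lipschitz function with positive infimum. The target need not be close to a constant or slowly varying. The result also holds for mirror symmetric planar channels, and for finite ducts with normal flow and constant pressure on the end sections, whose radii are part of the control. The main step is an a priori bound for the slope of the wall.
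\end{abstract}

\section{Introduction}
We ask which functions $\tau(z)$ occur as the wall shear stress of a Stokes flow with given flux through a pipe $r<R(z)$. Lubrication theory suggests taking $R$ proportional to $\tau^{-1/3}$, but this is only an approximation for slowly varying targets. If $\tau$ changes by a large factor over a short distance, the wall becomes steep. One might then expect that it has to fold over, so that no function $R$ realizes the target. We prove that this does not happen: every bounded Lipschitz target with positive infimum is attained exactly.

The question comes from Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF}, who were motivated by the design of polymer distributors. They deform the wall of a planar reference domain along its normal and pull the wall shear stress back to the reference wall. Where this stress has no zeros, they obtain approximate controllability of the linearized operator up to a finite dimensional subspace, and they take this as evidence that the nonlinear operator has a large image. We use the same deformations and the same pull-back, starting from a straight pipe or channel. We treat the nonlinear operator itself, for large deformations and in three dimensions as well as two. In return we assume symmetry, and we prescribe the flux instead of a velocity profile on a fixed inlet.

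Controllability by the shape of the domain was studied at the linearized level for the Laplace equation in \cite{CZ}. For planar potential flow the image of a nonlinear shape operator is investigated by a conformal pull-back in \cite{LF}. The same pull-back is used numerically for planar Stokes flow in \cite{LPF2}. This tool is not available for pipes. A wall shear stress of constant modulus is also the optimality condition for bodies of least drag \cite{Pi,Ri}. For the corresponding planar free boundary problem, Lamboley and Nahon \cite{LN} prove that minimizers have an analytic boundary, apart from corners, near points of density less than one. They leave the axisymmetric case for future work. We know of no earlier existence theorem for pipes with a general prescribed wall shear stress.

For axisymmetric potential flows one shows that a free boundary is a graph by using the comparison principle for the stream function, as in \cite{ACF}. The Stokes stream function solves a fourth order equation and has no such principle. We work instead with combinations of stream function and vorticity which solve second order equations. The most important one is the axisymmetric version of a harmonic function used by Duffin \cite{Du}. We center it where the longest normal of the wall meets the axis, and apply a nodal line argument of the kind known from the Rad\'o--Kneser theorem (see \cite{Dur}). This bounds the slope of the wall in terms of the target.

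Section \ref{sec:setup} describes the admissible shapes. In Section \ref{sec:stokes} we define the shape operator, bound the radius, the slope and the higher derivatives of the wall, study the linearization and conclude by a continuation argument. Section \ref{sec:conclusion} lists what remains open. The appendices contain the standard tools. The main result is Theorem \ref{thm:main}, and its version for finite ducts is Corollary \ref{cor:duct}.

\section{Geometric Setup}\label{sec:setup}
Let $d\in\{2,3\}$ and $k:=d-2$. We write points of $\R^d$ as $(z,y)\in\R\times\R^{d-1}$ and put $r:=|y|$. H\"older exponents lie in $(0,1)$, and the index $b$ in $C_b^j$ and $C_b^{j,\alpha}$ means that the global norm is finite. The admissible controls are
\begin{equation}
\D:=\{R;\ R\in C_b^{1,\alpha}(\R)\text{ for some }\alpha,\ \inf R>0\},
\end{equation}
and the corresponding shapes are $\Omega_R:=\{(z,y);\ r<R(z)\}$. This is a pipe for $d=3$ and a symmetric channel for $d=2$. The map
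\begin{equation}
T_R(z,y):=(z,R(z)y)
\end{equation}
takes the straight reference domain $\Omega_1$ onto $\Omega_R$ and moves its wall in the normal direction. Pulling back a wall quantity by $T_R$ means reading it as a function of $z$.

Most computations take place in the meridian section
\[
D_R:=\{x=(z,r);\ 0<r<R(z)\}.
\]
Its boundary consists of the \emph{axis} $r=0$ and the \emph{wall} $r=R(z)$. On the wall let
\[
\tv:=\frac{(1,R')}{\sqrt{1+R'^2}},\qquad \nv=(n_1,n_2):=\frac{(-R',1)}{\sqrt{1+R'^2}},
\]
and let $\partial_s$ be the arclength derivative in the direction $\tv$. For functions on $D_R$, the symbols $\nabla$, $D^2$ and $\Div$ refer to the variables $(z,r)$. We use the operators
\begin{equation}
L:=\partial_z^2+\partial_r^2-\frac kr\partial_r,\qquad
\Delta_n:=\partial_z^2+\partial_r^2+\frac{n-2}{r}\partial_r .
\end{equation}
The second is the Laplacian of $\R^n$ acting on axisymmetric functions.

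\begin{definition}[Exact Controllability]
An operator defined on $\D$ is exactly controllable to a set of targets if its image contains that set.
\end{definition}

\section{Stokes Flow}\label{sec:stokes}

\subsection{The Shape Operator and the Main Result}
Fix $Q>0$. For $R\in\D$ consider
\begin{equation}\label{eq:stokes}
\begin{gathered}
-\Delta\uv+\nabla p=0,\quad \Div\uv=0\quad\text{in }\Omega_R,\qquad \uv=0\quad\text{on }\partial\Omega_R,\\
\int_{|y|<R(z)}\uv\cdot\mathbf e_z\,dy=2\pi^kQ .
\end{gathered}
\end{equation}
There is exactly one velocity field $\uv\in C_b^1(\bar\Omega_R)$ solving this problem (see \cite{LS} for existence and uniqueness and \cite{GM} for regularity). By uniqueness it has the form $\uv=u(z,r)\mathbf e_z+v(z,r)\mathbf e_r$, and it is periodic if $R$ is. On the wall the vorticity $\omega:=\partial_zv-\partial_ru$ equals the shear stress $-\tv\cdot\partial_\nv\uv$. We define the shape operator by
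\begin{equation}
\So:\D\to C_b^0(\R),\qquad \So(R)(z):=\omega(z,R(z)).
\end{equation}
It commutes with the reflection $z\mapsto-z$, because Stokes flow is reversible. Poiseuille flow shows that the straight pipe with wall shear stress $t>0$ has the radius
\begin{equation}
\mathcal R(t):=\big((d^2-1)Q/t\big)^{1/d}.
\end{equation}
Throughout, $0<\tau_-\le\tau_+$ are constants, and
\begin{equation}
M:=\mathcal R(\tau_-),\qquad m:=\Big(\frac{2(d-1)Q}{\tau_+M}\Big)^{1/(d-1)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\tau:\R\to[\tau_-,\tau_+]$ be Lipschitz continuous with constant $K$. Then there is $R\in\D$ with $\So(R)=\tau$ and the following properties.
\begin{enumerate}
\item[(i)] We have $m\le R\le M$ and $|R'|\le C(1+K)$, where $C$ depends only on $d,Q,\tau_\pm$. Moreover $R\in C_b^{1,\alpha}$ for every $\alpha$.
\item[(ii)] If $\tau\in C_b^{j,\alpha}$ with $j\ge1$, then $R\in C_b^{j+1,\alpha}$.
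\item[(iii)] If $\tau$ is periodic, then $R$ has the same period. If $\tau$ is even and periodic, then so is $R$.
\item[(iv)] If $\tau(z)\to\tau_\infty$ as $z\to\infty$, then $R(z)\to\mathcal R(\tau_\infty)$. The same holds at $-\infty$.
\end{enumerate}
\end{theorem}

In particular, there are contractions between any two asymptotic radii along which the wall shear stress increases monotonically, without any overshoot.

The theorem also covers bounded domains with an inlet and an outlet. Let $R\in C^{1,\alpha}([0,\lambda])$ be positive with $R'(0)=R'(\lambda)=0$. Consider \eqref{eq:stokes} for $0<z<\lambda$, with no slip on the lateral wall, and with $v=0$ and $p$ equal to an unknown constant on each end section. Denote the resulting wall shear stress by $\So_\lambda(R)$.

\begin{corollary}\label{cor:duct}
Every positive Lipschitz function on $[0,\lambda]$ lies in the image of $\So_\lambda$. Hence the closure of the image in $C^0([0,\lambda])$, or in $L^2(0,\lambda)$, contains all nonnegative functions of that space.
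\end{corollary}

\begin{remark}
The symmetry assumption cannot simply be dropped. Consider a smooth periodic planar channel between two unrelated graphs, with wall shear stresses $\sigma_1$ and $\sigma_2$. Multiplying the Stokes equation by $\partial_y\uv$ and integrating over a period gives $\int\sigma_1^2\,dz=\int\sigma_2^2\,dz$. Thus the two profiles cannot be prescribed independently.
\end{remark}

For the proofs we write $\sigma:=\So(R)$ and introduce
\[
\Psi(z,r):=\int_r^{R(z)}u(z,t)\,t^k\,dt,\qquad w:=r^k\omega .
\]
Then $\nabla\Psi=r^k(v,-u)$, and the momentum equation reads $\nabla p=r^{-k}(-\partial_rw,\partial_zw)$. Hence
\begin{equation}\label{eq:psi}
\begin{aligned}
&L\Psi=w,\quad Lw=0&&\text{in }D_R,\\
&\Psi=Q,\quad \partial_z\Psi=0,\quad w=0&&\text{on the axis},\\
&\Psi=0,\quad\nabla\Psi=0,\quad w=\sigma R^k,\quad D^2\Psi=w\,\nv\otimes\nv&&\text{on the wall}.
\end{aligned}
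\end{equation}
The last identity follows by differentiating $\nabla\Psi=0$ along the wall. Since $\Delta_du=\partial_zp=-r^{-k}\partial_rw$ and $\Delta_d(r\omega)=2r^{-k}\partial_rw$, the function
\begin{equation}\label{eq:chi}
\chi:=2u+r\omega\quad\text{is harmonic in }\Omega_R,\qquad \chi=\sigma R\text{ on the wall}.
\end{equation}

\subsection{Bounds for the Radius}
The coefficients of $L$ are smooth for $r>0$. Thus the maximum principle holds on bounded subdomains of $D_R$ for functions which are continuous on the closure, where the axis counts as part of the boundary. If $R\le\mu$, put
\[
b_\mu(r):=\mu^2-r^2\quad(d=2),\qquad b_\mu(r):=r^2\log(\mu/r)\quad(d=3).
\]
Then $0\le b_\mu\le\mu^2$ and $L(z^2+b_\mu)=0$. Adding small multiples of $z^2+b_\mu$ extends the maximum principle to bounded functions on all of $D_R$. For $\Delta_n$ the function $z^2+(\mu^2-r^2)/(n-1)$ serves the same purpose.

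\begin{lemma}\label{lem:upper}
If $R\in\D$ attains its maximum and $\sigma\ge\tau_-$, then $R\le M$.
\end{lemma}
\begin{proof}
Suppose that $\mu:=\max R>M$. Then $\mu=\mathcal R(t)$ for some $t<\tau_-$. The Poiseuille stream function
\[
P(r):=\frac{t}{2\mu}\int_r^\mu(\mu^2-\eta^2)\eta^k\,d\eta
\]
satisfies $P\ge0$, $P(0)=Q$ and $LP=tr^{k+1}/\mu$. Since $Lr^{k+1}=0$, the maximum principle gives $w\ge LP$. A second application gives $\Psi\le P$. At a wall point with $R=\mu$, both $\Psi-P$ and its gradient vanish, while $\partial_r^2(\Psi-P)=(\sigma-t)\mu^k>0$. This contradicts $\Psi\le P$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $R\in\D$ satisfy $R\le M$ and $\tau_-\le\sigma\le\tau_+$. Then $R\ge m$, and in $D_R$
\begin{equation}\label{eq:bounds}
\tau_-\frac{r^{k+1}}{M}\le w\le\tau_+M^k,\qquad |\partial_z\Psi|,\ |\partial_r\Psi|\le\tfrac12\tau_+M^{k+1}.
\end{equation}
If $\tau_+=\tau_-$, then $R\equiv M$.
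\end{lemma}
\begin{proof}
The bounds for $w$ follow from the maximum principle. They imply $\tau_-r^2/M\le r\omega\le\tau_+M$. By \eqref{eq:chi} we have $0\le\chi\le\tau_+M$, and therefore
\begin{equation}\label{eq:u}
-\tfrac12\tau_+M\le u\le\tfrac12\big(\tau_+M-\tau_-r^2/M\big).
\end{equation}
This bounds $\partial_r\Psi$. It also gives
\[
Q=\int_0^{R(z)}u\,r^k\,dr\le\frac{\tau_+M\,R(z)^{d-1}}{2(d-1)},
\]
that is, $R\ge m$. If $\tau_+=\tau_-$, then the right hand side of \eqref{eq:u} is the Poiseuille profile of radius $M$. It is positive on $(0,M)$ and its integral against $r^k\,dr$ over that interval is $Q$. Hence $R(z)=M$ for every $z$.

Finally, fix $z_0$ and let $B:=(z-z_0)w-2\partial_z\Psi$. Then $LB=0$, $B$ grows at most linearly, $B=0$ on the axis, and $|B|\le\tau_+M^k|z-z_0|$ on the wall. The maximum principle yields
\[
|B|\le\frac{\tau_+M^k}{2M}\big((z-z_0)^2+b_M(r)+M^2\big).
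\]
At $z=z_0$ this is the bound for $\partial_z\Psi$.
\end{proof}

\subsection{Bound for the Slope}
We first show that a solution whose boundary values change sign only twice can have a boundary saddle of only one orientation.

\begin{lemma}\label{lem:nodal}
Let $\mathcal O\subset\{r>0\}$ be a Jordan domain, and let $H\in C^0(\bar{\mathcal O})$ solve $LH=0$ in $\mathcal O$. Let two points $a,a^*$ divide $\partial\mathcal O$ into open arcs $\gamma_+$ and $\gamma_-$ with $\pm H\ge0$ on $\gamma_\pm$. Assume that $a$ is not on the axis, and that near $a$ the boundary is $C^2$ and $H$ is $C^2$ up to the boundary. Let $\nv$ be the outer normal, and let the tangent $\tv$ at $a$ point towards $\gamma_+$. If $\nabla H(a)=0$, then
\[
\partial_s\partial_\nv H(a)\le0 .
\]
\end{lemma}
\begin{proof}
By continuity $H(a)=H(a^*)=0$. As $\nabla H(a)=0$, we have $D^2H(a)(\tv,\tv)=\partial_s^2H(a)$, and this vanishes by the sign conditions. The equation then gives $D^2H(a)(\nv,\nv)=0$. Suppose that $c:=\partial_s\partial_\nv H(a)=D^2H(a)(\tv,\nv)$ is positive. Then
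\[
H\big(a+\varepsilon(\pm\tv-\nv)\big)=\mp c\,\varepsilon^2+o(\varepsilon^2).
\]
So $H<0$ on a short segment $I$ leaving $a$ in the direction $\tv-\nv$, and $H>0$ on a short segment $J$ leaving $a$ in the direction $-\tv-\nv$.

Consider the component of $\{H<0\}\cap\mathcal O$ containing $I$. By the maximum principle its closure contains a point $x_-\in\partial\mathcal O$ with $H(x_-)<0$. Necessarily $x_-\in\gamma_-$. Since $H<0$ near $x_-$, there is a simple crosscut of $\mathcal O$ from $a$ to $x_-$ which starts along $I$ and on which $H\le0$. Together with the part of $\gamma_-$ between $a$ and $x_-$, it bounds a Jordan domain $\mathcal O'\subset\mathcal O$. We have $H\le0$ on $\partial\mathcal O'$, and hence in $\mathcal O'$. But near $a$ the domain $\mathcal O'$ is the sector between $\gamma_-$ and $I$, which contains the beginning of $J$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:slope}
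Let $R\in C^{3,\alpha}$ be positive and periodic, with $\tau_-\le\sigma\le\tau_+$ and $|\sigma'|\le K$. Put
\[
C_1:=\frac{6\tau_+M^{k+1}}{\tau_-m^k},\qquad \ell:=2M+4C_1 .
\]
Then
\begin{equation}\label{eq:slope}
R\sqrt{1+R'^2}\le\max\{2(\ell+M),\ 4M^2K/\tau_-\}.
\end{equation}
\end{lemma}
\begin{proof}
Lemmas \ref{lem:upper} and \ref{lem:lower} apply, and $\uv\in C^{3,\alpha}(\bar\Omega_R)$ by Schauder theory \cite{ADN}.

\emph{Step 1: The longest normal.} The left hand side of \eqref{eq:slope} is the length of the normal segment from the wall to the axis. Let $\rho_0$ be its maximum, attained at the wall point $a=(z_a,r_a)$. We may assume $\rho_0>2(\ell+M)$ and, after a reflection, $R'(z_a)\le0$. Translate in $z$ so that the normal through $a$ meets the axis at the origin, and use polar coordinates $x=\rho(\cos\vartheta,\sin\vartheta)$. At $a$ we then have $x=\rho_0\nv$ and $\tv=(r_a,-z_a)/\rho_0$, so that
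\begin{equation}\label{eq:ata}
\partial_s\rho=0,\qquad\partial_s(x\cdot\nv)=0,\qquad\partial_s\vartheta=-1/\rho_0\qquad\text{at }a.
\end{equation}

Let $\mathcal O:=D_R\cap\{|z-z_a|<\ell\}$. On $\bar{\mathcal O}$ we have
\begin{equation}\label{eq:O}
z\ge\rho_0/2,\qquad z\le\rho\le z+M,\qquad\rho\le2\rho_0,\qquad0\le\vartheta\le2M/\rho_0 .
\end{equation}
By the choice of $\rho_0$ we have $|RR'|\le(\rho_0^2-R^2)^{1/2}$. Hence the function $z-(\rho_0^2-R(z)^2)^{1/2}$ is nondecreasing, and it vanishes at $z_a$. On the wall part of $\partial\mathcal O$ this means
\begin{equation}\label{eq:cross}
\rho\ge\rho_0\ \text{ for }z\ge z_a,\qquad \rho\le\rho_0\ \text{ for }z\le z_a .
\end{equation}

\emph{Step 2: An auxiliary solution.} Define
\[
U:=(\rho^2-\rho_0^2)\,w-4\,x\cdot\nabla\Psi+2d\,\Psi .
\]
From $L(\rho^2w)=(4-2k)w+4x\cdot\nabla w$ and $L(x\cdot\nabla\Psi)=x\cdot\nabla w+2w$ we get $LU=0$. By \eqref{eq:psi}, $U=2dQ$ on the axis, while on the wall
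\begin{equation}\label{eq:Uwall}
U=(\rho^2-\rho_0^2)w,\qquad \partial_\nv U=-2w\,x\cdot\nv+(\rho^2-\rho_0^2)\partial_\nv w .
\end{equation}
Next let $A:=F(\rho)\big(1+\kappa(\vartheta(a)-\vartheta)\big)$, where
\[
\begin{aligned}
&F(\rho):=\rho-\rho_0,&&\kappa:=0&&\text{if }d=3,\\
&F(\rho):=\rho_0\log(\rho/\rho_0),&&\kappa:=\rho_0/(4M)&&\text{if }d=2.
\end{aligned}
\]
In both cases $LA=0$, $F(\rho_0)=0$ and $F'(\rho_0)=1$. By \eqref{eq:O} the angular factor is at least $1/2$ on $\bar{\mathcal O}$. Thus $A$ has the sign of $\rho-\rho_0$, and $|A|\ge|\rho-\rho_0|/4$. We put
\[
H:=\frac{U}{2\rho_0\,w(a)}+A .
\]

\emph{Step 3: The sign of $H$ on $\partial\mathcal O$.} On the wall, $H$ has the sign of $\rho-\rho_0$, which is given by \eqref{eq:cross}. On the sides $z=z_a\pm\ell$ we have $\pm(\rho-\rho_0)\ge\ell-M$ by \eqref{eq:O}. Hence $\pm A>C_1$ and $\pm(\rho^2-\rho_0^2)w\ge0$ there. By \eqref{eq:bounds} the remaining terms satisfy
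\[
\frac{|4x\cdot\nabla\Psi-2d\,\Psi|}{2\rho_0\,w(a)}\le\frac{(8\rho_0+dM)\,\tau_+M^{k+1}}{2\rho_0\,\tau_-m^k}\le C_1 .
\]
So $H>0$ on the right side and $H<0$ on the left side. On the axis $U$ is constant and $A$ is strictly increasing, so $H$ has exactly one zero $a^*$ there. Thus the sign conditions of Lemma \ref{lem:nodal} hold, with $\gamma_+$ containing the right side.

\emph{Step 4: Derivatives at $a$.} From \eqref{eq:ata}, \eqref{eq:Uwall} and $\partial_\nv\rho=x\cdot\nv/\rho$ we obtain at $a$
\[
\begin{aligned}
&\partial_sU=0,&&\partial_\nv U=-2\rho_0w,&&\partial_s\partial_\nv U=-2\rho_0\,\partial_sw,\\
&\partial_sA=0,&&\partial_\nv A=1,&&\partial_s\partial_\nv A=\kappa/\rho_0 .
\end{aligned}
\]
Hence $\nabla H(a)=0$, and Lemma \ref{lem:nodal} gives $\kappa\le\rho_0\,\partial_s\log w(a)$. Since $w=\sigma(z)r^k$ on the wall, this reads
\[
\kappa+k\,\frac{z_a}{r_a}\le r_a\,\frac{\sigma'(z_a)}{\sigma(z_a)}\le\frac{MK}{\tau_-}.
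\]
In both dimensions the left hand side is at least $\rho_0/(4M)$, which proves \eqref{eq:slope}.
\end{proof}

\subsection{Regularity of the Wall}
Near the wall, \eqref{eq:psi} resembles an obstacle problem, for which Lipschitz free boundaries are known to be more regular \cite{Ca}. We have no information on the sign of $\Psi$, so we give a direct argument.

\begin{lemma}\label{lem:reg}
Let $R$ be as in Lemma \ref{lem:slope}. Then for every H\"older exponent $\alpha$,
\[
\|R\|_{C_b^{1,\alpha}}+\|\uv\|_{C_b^{1,\alpha}(\bar\Omega_R)}\le C(d,Q,\tau_\pm,K,\alpha).
\]
If $\sigma\in C^{j,\alpha}$ with $j\ge1$, then $R\in C^{j+1,\alpha}$, with a bound which depends in addition on $j$ and $\|\sigma\|_{C_b^{j,\alpha}}$. None of these bounds depends on the period.
\end{lemma}
\begin{proof}
We know that $m\le R\le M$, and $|R'|\le\Lambda$ with $\Lambda$ given by Lemma \ref{lem:slope}. We work in the collars
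\[
N_\delta:=\{(z,r);\ R(z)-\delta<r<R(z)\},\qquad\delta\le m/2 .
\]
The width $\delta$ will be decreased finitely many times. Like all constants in this proof, it depends only on the quantities in the statement. Lebesgue and Sobolev norms are taken uniformly locally in $z$, as in Appendix \ref{app:elliptic}.

\emph{Step 1: The planar Laplacian of $\Psi$.} Let $f:=\Delta_2\Psi=w-ku$. Then $f=w$ for $d=2$ and $f=(3w-\chi)/2$ for $d=3$. The bounded functions $w$ and $\chi$ solve
\[
\Div(r^{-k}\nabla w)=0,\qquad\Div(r^k\nabla\chi)=0,
\]
with the Lipschitz wall values $\sigma R^k$ and $\sigma R$. By Lemma \ref{lem:elliptic}(i), $f$ is bounded in $W^{1,q}(N_\delta)$ for some $q>2$. Hence it is bounded in $C^{0,\beta}(\bar N_\delta)$ for some $\beta\le1/3$.

\emph{Step 2: The Hessian of $\Psi$.} Extend $f$ from $N_\delta$ to the strip $0<r<2M$ by continuing it constantly along vertical lines. Let $\Phi$ be the periodic solution of the Poisson equation in the strip with this right hand side and zero boundary values. The maximum principle and local Schauder estimates give $\|\Phi\|_{C_b^{2,\beta}}\le C$. The entries of $D^2(\Psi-\Phi)$ are periodic and harmonic in $N_\delta$. They are bounded by $C$ on the wall, by \eqref{eq:psi}, and on the lower edge of $N_\delta$, by interior estimates for \eqref{eq:psi}. Therefore $|D^2\Psi|\le C$ in $N_\delta$.

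On the wall we have
\[
\partial_r^2\Psi=w\,n_2^2\ge2c_0:=\frac{\tau_-m^k}{1+\Lambda^2}.
\]
Fix a wall point $x_0$. The harmonic function
\[
h:=2c_0-\partial_r^2\Phi(x_0)-\partial_r^2(\Psi-\Phi)
\]
is bounded and satisfies $h\le C|x-x_0|^\beta$ on $\partial N_\delta$. Let $\theta\in(-\pi,\pi)$ be the angle between $x-x_0$ and the downward vertical. The function $|x-x_0|^\beta\cos(\beta\theta)$ is harmonic in $N_\delta$ and is at least $|x-x_0|^\beta/2$. By comparison $h\le2C|x-x_0|^\beta$ in $N_\delta$. After decreasing $\delta$ we thus have
\[
\partial_r^2\Psi\ge c_0,\qquad f\ge c_0\qquad\text{in }N_\delta,
\]
where the second inequality uses Step 1 and $f=w$ on the wall.

\emph{Step 3: An extension of the slope.} Put
\[
\zeta:=\partial_r^2\Psi+i\,\partial_z\partial_r\Psi,\qquad\Theta:=f/\zeta,\qquad\bar\partial:=\partial_z+i\partial_r .
\]
By Step 2, $|\Theta|$ is bounded above and away from zero in $N_\delta$. On the wall, \eqref{eq:psi} gives $\zeta=w\,n_2(n_2+in_1)$, so
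\begin{equation}\label{eq:theta}
\Theta(z,R(z))=1+iR'(z).
\end{equation}
Since $\bar\partial\zeta=i\,\partial_rf$, we have
\begin{equation}\label{eq:dbar}
\bar\partial\Theta=E:=\frac{\Theta\,\bar\partial f-i\,\Theta^2\,\partial_rf}{f}.
\end{equation}
Thus $\Delta_2\re\Theta=\Div(\re E,\im E)$ in $N_\delta$, and $\re\Theta=1$ on the wall. Lemma \ref{lem:elliptic} applies to this problem. Moreover \eqref{eq:dbar} expresses $\nabla\im\Theta$ linearly by $\nabla\re\Theta$ and $E$, so each estimate for $\re\Theta$ carries over to $\Theta$.

\emph{Step 4: Bootstrap.} By Step 1, $E$ is bounded in $L^q$. Part (i) of Lemma \ref{lem:elliptic} bounds $\Theta$ in $W^{1,q}$, and \eqref{eq:theta} then bounds $R$ in $C^{1,\beta}$. Now part (ii) bounds first $f$ and then $\Theta$ in $W^{1,q}$ for every finite $q$. Hence $f$ and $\Theta$ are bounded in $C^{0,\alpha}$, and $R$ in $C^{1,\alpha}$, for every $\alpha$.

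The Hessian of $\Psi$ is determined by $f$ and $\zeta=f/\Theta$, so $\uv$ is bounded in $C^{1,\alpha}$ near the wall. Away from the wall we use interior estimates: $\uv$ is biharmonic in $\Omega_R$, and $|\uv|\le Cr^{-k}$ by \eqref{eq:bounds}, which is locally integrable in $\R^d$.

Finally, let $j\ge1$ and suppose that $\sigma,R\in C^{j,\alpha}$ and $\Theta\in C^{j-1,\alpha}$. Part (iii) gives $f\in C^{j,\alpha}$, so $E\in C^{j-1,\alpha}$. A second application gives $\Theta\in C^{j,\alpha}$, and then $R\in C^{j+1,\alpha}$ by \eqref{eq:theta}. Each step comes with a bound, and the claim follows by induction.
\end{proof}

\subsection{The Linearized Operator}
Fix a period and an exponent $\alpha$. Let $X$ and $Y$ be the spaces of functions with this period in $C^{3,\alpha}$ and $C^{2,\alpha}$, and let $X_+:=\{R\in X;\ R>0\}$.

\begin{lemma}\label{lem:smooth}
The map $\So:X_+\to Y$ is of class $C^\infty$.
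\end{lemma}
\begin{proof}
Consider $-\Delta\uv+\nabla p=\mathbf e_z$, $\Div\uv=0$, with no slip and with periodic $\uv$ and $p$. Testing with $\uv$ shows that the flux is positive, so the velocity in \eqref{eq:stokes} is obtained by normalizing this flux. Pull the system back to $\Omega_1$ by $T_R$ and multiply the divergence equation by $\det DT_R$. This gives a linear operator between fixed spaces of periodic functions,
\[
\{\uv\in C^{3,\alpha};\ \uv|_{\partial\Omega_1}=0\}\times(C^{2,\alpha}/\R)\ \to\ C^{1,\alpha}\times\{g\in C^{2,\alpha};\ g\text{ has mean }0\}.
\]
It is an isomorphism by the variational theory of the Stokes system and the Schauder estimates \cite{ADN}. Its coefficients are polynomials in $y,R,1/R,R',R''$. Hence the operator and its inverse depend smoothly on $R\in X_+$, and so do the flux and the pulled-back vorticity.
\end{proof}

\begin{lemma}\label{lem:fredholm}
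Let $R\in X_+$ be of class $C^\infty$ with $\So(R)>0$. Then $d\So(R):X\to Y$ is the sum of an isomorphism and a compact operator. If $R$ is constant, then $d\So(R)$ is an isomorphism.
\end{lemma}
\begin{proof}
We pass from the material derivative to the shape derivative as in \cite{LPF}. For $V\in X$, the shape derivative $\uv'(V)\in C^{3,\alpha}$ is the periodic Stokes flow with zero flux and wall values $-V\partial_r\uv$. The corresponding functions $\Psi'(V)$ and $w'(V)$ vanish on the axis and satisfy $L\Psi'(V)=w'(V)$ and $Lw'(V)=0$. On the wall,
\begin{equation}\label{eq:lin}
\Psi'(V)=0,\qquad\partial_\nv\Psi'(V)=-w\,n_2V,\qquad d\So(R)V=R^{-k}w'(V)+V\partial_r\omega .
\end{equation}
The map $V\mapsto V\partial_r\omega$ is compact from $X$ to $Y$. We claim that the bounded map taking $V$ to the wall values of $w'(V)$ is bijective.

If these wall values vanish, the maximum principle gives $w'(V)=0$ and then $\Psi'(V)=0$. As $wn_2>0$, we get $V=0$. For surjectivity, let $g\in Y$ and note that
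\[
L(r^{k+1}\phi)=r^{k+1}\Delta_{d+2}\phi .
\]
In the smooth pipe $r<R(z)$ of $\R^{d+2}$, solve the periodic Dirichlet problems $\Delta_{d+2}\phi_1=0$ and $\Delta_{d+2}\phi_2=\phi_1$, with wall values $R^{-k-1}g$ and $0$. Then $\phi_2\in C^{4,\alpha}$, and $r^{k+1}\phi_2$ is the stream function of a periodic Stokes flow in $\Omega_R$ with zero flux. This flow has the same wall values as $\uv'(V)$ for
\[
V:=-\frac{\partial_\nv(r^{k+1}\phi_2)}{w\,n_2}\in X .
\]
So the two flows coincide, and $w'(V)=g$ on the wall.

Now let $R$ be constant. After scaling, $R=1$ and $\omega=r$. It suffices to prove injectivity. The complexified kernel is finite dimensional and invariant under translations. If it is nontrivial, it therefore contains some $V=e^{i\xi z}$ with $\xi\in\R$. Write $w'(V)=-W(r)V$ and $\Psi'(V)=-\phi(r)V$. Then
\[
(r^{-k}W')'=\xi^2r^{-k}W,\qquad(r^{-k}\phi')'=\xi^2r^{-k}\phi+r^{-k}W,
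\]
with $W(0)=\phi(0)=\phi(1)=0$, and \eqref{eq:lin} gives $W(1)=\phi'(1)=1$. The maximum principle yields $0\le W\le r^{k+1}$. The functions $r^{-k}\phi'$ and $r^{-k}W'$ are bounded, being amplitudes of the velocity and the pressure gradient. Hence
\[
1=\Big[r^{-k}(\phi'W-\phi W')\Big]_0^1=\int_0^1r^{-k}W^2\,dr\le\frac1{k+3},
\]
which is impossible.
\end{proof}

\subsection{Exact Controllability}
We now deform a constant target into the given one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $\tau$ be smooth and periodic. Define
\[
\mathcal F:X_+\times\R\to Y,\qquad\mathcal F(R,t):=\So(R)-(1-t)\tau_--t\tau ,
\]
and let $\Sigma$ be the set of its zeros with $0\le t\le1$. The map $\mathcal F$ is smooth by Lemma \ref{lem:smooth}. For $(R,t)\in\Sigma$, Lemmas \ref{lem:upper}, \ref{lem:lower} and \ref{lem:reg} show that $R$ is smooth, that $R\ge m$, and that $R$ is bounded in $C^{4,\alpha}$ uniformly on $\Sigma$. Thus $\Sigma$ is compact. By Lemma \ref{lem:fredholm}, $D_R\mathcal F$ is Fredholm of index zero on $\Sigma$. By Lemmas \ref{lem:upper} and \ref{lem:lower}, the only zero for $t=0$ is $R\equiv M$, and $D_R\mathcal F$ is invertible there. Lemma \ref{lem:continuation} now provides $R\in X_+$ with $\So(R)=\tau$.

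If $\tau$ is also even, we use the subspaces of even functions in $X$ and $Y$. For even $R$ both summands in Lemma \ref{lem:fredholm} commute with the reflection, so the same argument applies and gives an even solution.

A general target is approximated by smooth periodic functions $\tau_n$. If $\tau$ is periodic, we mollify it with an even nonnegative kernel. Otherwise we take a smooth cutoff $0\le\eta\le1$ with support in $(-2,2)$ and $\eta=1$ on $[-1,1]$, extend $\tau_-+\eta(z/n)(\tau-\tau_-)$ from $[-2n,2n]$ periodically, and mollify. In both cases $\tau_n\to\tau$ locally uniformly, $\tau_-\le\tau_n\le\tau_+$, and $|\tau_n'|\le K+o(1)$. The sequence is bounded in each space $C_b^{j,\alpha}$ which contains $\tau$.

Let $\So(R_n)=\tau_n$, with velocity fields $\uv_n$. The bounds of Lemma \ref{lem:reg} do not depend on the period. Hence, along a subsequence, $R_n$ converges in $C^1_{\rm loc}(\R)$ to some $R\in\D$, and $\uv_n\circ T_{R_n}$ converges in $C^1_{\rm loc}(\bar\Omega_1)$ to $\uv\circ T_R$ for some $\uv\in C_b^{1,\alpha}(\bar\Omega_R)$. The weak form of the Stokes system, the no-slip condition, the flux and the wall vorticity all pass to the limit. Thus $\So(R)=\tau$. Properties (i)--(iii) are inherited from the $R_n$, by Lemmas \ref{lem:upper}, \ref{lem:lower}, \ref{lem:slope} and \ref{lem:reg}.

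For (iv), let $\mu:=\limsup_{z\to\infty}R(z)$. By the same compactness, every sequence of translates $R(\cdot+z_n)$ with $z_n\to\infty$ has a subsequence converging locally to some $\tilde R\in\D$, with $\tilde R\le\mu$ and $\So(\tilde R)\equiv\tau_\infty$. One of these limits attains the value $\mu$, so $\mu\le\mathcal R(\tau_\infty)$ by Lemma \ref{lem:upper}. By the last statement of Lemma \ref{lem:lower}, applied with $\tau_\pm=\tau_\infty$, every limit equals $\mathcal R(\tau_\infty)$. The argument at $-\infty$ is the same.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:duct}]
Extend the target to an even Lipschitz function of period $2\lambda$, and let $R$ be the even periodic solution from Theorem \ref{thm:main}. Then $R'(0)=R'(\lambda)=0$. By uniqueness of the flow, $v$ is odd and $\omega$ is even about $z=0$ and about $z=\lambda$. Hence $v=0$ and $\partial_rp=\partial_z\omega=0$ on both sections, so the restriction of the flow solves the duct problem. That problem has only one velocity field, because the end conditions and the equality of the fluxes remove all boundary terms from the energy identity for a difference. The second statement follows by density.
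\end{proof}

\section{Conclusion}\label{sec:conclusion}
For axisymmetric pipes and symmetric channels with given flux, the nonlinear shape operator is exactly controllable to all bounded Lipschitz profiles with positive infimum. In this setting, this confirms the expectation of \cite{LPF} that many profiles are reachable. The proof needs invertibility of the linearization only at the straight pipe, so a finite dimensional defect at other shapes would do no harm. It also gives explicit bounds for the radius and the slope, which can be imposed in a numerical optimization without losing exact solvability.

We have shown that a periodic pipe with constant positive wall shear stress is straight. We do not know whether the shape is unique for a general positive target. Targets which change sign, shapes without symmetry and prescribed velocity profiles on a fixed inlet are not covered by our argument.

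\appendix
\section{Elliptic Estimates}\label{app:elliptic}
On a collar $N_\delta$, a Lebesgue or Sobolev norm means the supremum over $z_0$ of that norm on $N_\delta\cap\{|z-z_0|<1\}$. The following standard local estimates are obtained after flattening the wall by $(z,r)\mapsto(z,r-R(z))$. Part (i) is Meyers' estimate \cite{Me}, applied after subtracting $g$ and reflecting oddly. Part (ii) is the $W^{1,q}$ estimate for continuous coefficients (see \cite{AQ}). Part (iii) is Schauder theory \cite[Chapter 6 and Section 8.11]{GT}.

\begin{lemma}\label{lem:elliptic}
Let $R\in\D$ with $m\le R\le M$ and $|R'|\le\Lambda$. Let $0<\delta\le m/2$ and $e\in\{-1,0,1\}$. Let $\phi\in C_b^1(\bar N_\delta)$ be a weak solution of
\[
\Div(r^e\nabla\phi)=\Div\mathbf F\quad\text{in }N_\delta,\qquad\phi(z,R(z))=g(z).
\]
\begin{enumerate}
\item[(i)] There are $q=q(m,M,\Lambda)>2$ and $C=C(m,M,\Lambda,\delta)$ such that
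\[
\|\phi\|_{W^{1,q}(N_{\delta/2})}\le C\big(\sup|\phi|+\|g\|_{C_b^1}+\|\mathbf F\|_{L^q(N_\delta)}\big).
\]
\item[(ii)] The same estimate holds for every $q\in(2,\infty)$ if $C$ may also depend on $q$ and on a bound for $R$ in some $C_b^{1,\beta}$.
\item[(iii)] If $j\ge1$, $R,g\in C_b^{j,\alpha}$ and $\mathbf F\in C_b^{j-1,\alpha}(\bar N_\delta)$, then $\phi\in C_b^{j,\alpha}(\bar N_{\delta/2})$. Its norm is bounded in terms of the norms of these data, $\sup|\phi|$, and $m,M,\delta,j,\alpha$.
\end{enumerate}
\end{lemma}

\section{A Continuation Principle}
The following lemma is a form of the homotopy invariance of Smale's degree modulo two \cite{Sm}. We include the proof because H\"older spaces are not separable.

\begin{lemma}\label{lem:continuation}
Let $X,Y$ be Banach spaces, let $X_+\subset X$ be open, and let $\mathcal F:X_+\times\R\to Y$ be smooth. Assume that
\[
\Sigma:=\{(R,t);\ 0\le t\le1,\ \mathcal F(R,t)=0\}
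\]
is compact, and that $D_R\mathcal F$ is Fredholm of index zero on $\Sigma$. Assume further that $\mathcal F(\cdot,0)$ has exactly one zero, at which $D_R\mathcal F$ is invertible. Then $\mathcal F(\cdot,1)$ has a zero.
\end{lemma}
\begin{proof}
By compactness there are a finite dimensional subspace $Y_0\subset Y$ and a neighborhood of $\Sigma$ on which $D_R\mathcal F$ is Fredholm of index zero and its range together with $Y_0$ spans $Y$. Within this neighborhood,
\[
\mathcal M:=\{(R,t);\ 0\le t\le1,\ \mathcal F(R,t)\in Y_0\}
\]
is a smooth manifold of dimension $\dim Y_0+1$, with boundary at $t\in\{0,1\}$. Let $\mathcal N$ be a compact neighborhood of $\Sigma$ in $\mathcal M$. As $g\to0$ in $Y_0$, the sets $\Sigma_g:=\mathcal N\cap\mathcal F^{-1}(g)$ eventually lie in any given neighborhood of $\Sigma$.

Suppose that $\mathcal F(\cdot,1)$ has no zero. For small $g$, the set $\Sigma_g$ then lies in the relative interior of $\mathcal N$ and has no point with $t=1$. By the inverse function theorem it has exactly one point with $t=0$. By Sard's theorem we can choose such a $g$ which is a regular value of $\mathcal F$ on the relative interior of $\mathcal N$ and on its intersection with $\partial\mathcal M$. Then $\Sigma_g$ is a compact one-dimensional manifold with exactly one boundary point, which is impossible.
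\end{proof}

\begin{thebibliography}{99}
\bibitem{ADN} S.~Agmon, A.~Douglis and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math. 17 (1964).
\bibitem{ACF} H.~W. Alt, L.~A. Caffarelli and A.~Friedman, \emph{Axially symmetric jet flows}, Arch. Rational Mech. Anal. 81 (1983).
\bibitem{AQ} P.~Auscher and M.~Qafsaoui, \emph{Observations on $W^{1,p}$ estimates for divergence elliptic equations with VMO coefficients}, Boll. Unione Mat. Ital. Sez. B (8) 5 (2002).
\bibitem{Ca} L.~A. Caffarelli, \emph{The regularity of free boundaries in higher dimensions}, Acta Math. 139 (1977).
\bibitem{CZ} D.~Chenais and E.~Zuazua, \emph{Controllability of an elliptic equation and its finite difference approximation by the shape of the domain}, Numer. Math. 95 (2003).
\bibitem{Du} R.~J. Duffin, \emph{The maximum principle and biharmonic functions}, J. Math. Anal. Appl. 3 (1961).
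\bibitem{Dur} P.~Duren, \emph{Harmonic Mappings in the Plane}, Cambridge University Press, 2004.
\bibitem{GM} M.~Giaquinta and G.~Modica, \emph{Non linear systems of the type of the stationary Navier--Stokes system}, J. Reine Angew. Math. 330 (1982).
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{LS} O.~A. Ladyzhenskaya and V.~A. Solonnikov, \emph{Determination of the solutions of boundary value problems for stationary Stokes and Navier--Stokes equations having an unbounded Dirichlet integral}, J. Soviet Math. 21 (1983).
\bibitem{LN} J.~Lamboley and M.~Nahon, \emph{Boundary regularity of a fourth order Alt--Caffarelli problem and applications to the minimization of the critical buckling load}, arXiv:2512.18626.
\bibitem{LF} C.~Leith\"auser and R.~Fe{\ss}ler, \emph{Characterizing the image space of a shape-dependent operator for a potential flow problem}, Appl. Math. Lett. 25 (2012).
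\bibitem{LPF} C.~Leith\"auser, R.~Pinnau and R.~Fe{\ss}ler, \emph{Approximate controllability of linearized shape-dependent operators for flow problems}, arXiv:1412.4352.
\bibitem{LPF2} C.~Leith\"auser, R.~Pinnau and R.~Fe{\ss}ler, \emph{A numerical approach to shape optimization with state constraints}, arXiv:1412.4350.
\bibitem{Me} N.~G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa 17 (1963).
\bibitem{Pi} O.~Pironneau, \emph{On optimum profiles in Stokes flow}, J. Fluid Mech. 59 (1973).
\bibitem{Ri} S.~Richardson, \emph{Optimum profiles in two-dimensional Stokes flow}, Proc. Roy. Soc. London Ser. A 450 (1995).
\bibitem{Sm} S.~Smale, \emph{An infinite dimensional version of Sard's theorem}, Amer. J. Math. 87 (1965).
\end{thebibliography}

\end{document}
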